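# How Many Local Minima Can the Error of Graph Regularization Have?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fan, Kon and Raphael showed that when a noisy feature vector is smoothed over a graph, the error is smallest at a positive, finite value of the regularization parameter. They describe the error as falling and then rising. We determine how far this description can be made into a theorem for the two standard graph kernels. Let $\kappa$ be the ratio of the largest to the smallest nonzero Laplacian eigenvalue. For Tikhonov regularization the mean squared error has at most one local minimum when $\kappa\le4$, and the constant 4 is best possible. As $\kappa\to\infty$, the largest possible number of local minima is $(j/2+o(1))\kappa^{1/4}$, where $j=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$. For the heat kernel the number is one when $\kappa\le2$ and is unbounded for every $\kappa>2$. On the unweighted path or cycle with $n$ vertices, the largest number has order $\sqrt n$ for Tikhonov regularization and order $n$ for the heat kernel. On periodic grids of any fixed dimension at least two, the Tikhonov count is bounded.

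## 1. Introduction

A feature vector whose indices form a network can be denoised by smoothing it along the edges. More smoothing raises the bias and lowers the variance, so one expects the error to have a single valley. If it does, a local search finds the best amount of smoothing.

Fan, Kon and Raphael [1, Theorem 5] proved part of this picture for kernel smoothing on a finite graph. At small noise levels the error initially decreases in the regularization parameter $\alpha$, and it attains its minimum at a finite $\alpha>0$. Their argument concerns the two ends of the curve. Here we ask what can happen in between.

Let $G$ be a connected graph with $n\ge2$ vertices, nonnegative edge weights and Laplacian $L$. Write $\lambda_-$ and $\lambda_+$ for the smallest and largest nonzero eigenvalues of $L$, and call $\kappa=\lambda_+/\lambda_-$ the *condition number*. We observe $f_1=f+\epsilon g$, where $g$ is standard Gaussian noise on $G$. We estimate $f$ by $K_\alpha f_1$, using one of the stochastic kernels
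$$K_\alpha=(I+\alpha L)^{-1}\quad\text{(Tikhonov)},\qquad K_\alpha=e^{-\alpha L}\quad\text{(heat)}.$$
The *error curve* is
$$R(\alpha)=\epsilon^{-2}E\|K_\alpha f_1-f\|^2,\qquad 0<\alpha<\infty .$$
Let $m_T(G)$ and $m_H(G)$ be the largest number of local minima of $R$, over all $f$ and $\epsilon$, for the two kernels. Let $m_T(\kappa)$ and $m_H(\kappa)$ be their suprema over all graphs with condition number at most $\kappa$.

**General graphs.** The first result is elementary. It gives the range of condition numbers in which a single valley is guaranteed.

**Theorem 1:** *(a) Both $m_T(G)$ and $m_H(G)$ are at most $n-1$, with equality for some weighted graph on $n$ vertices.*

*(b) $m_T(\kappa)=1$ if and only if $\kappa\le4$.*

*(c) $m_H(\kappa)=1$ for $\kappa\le2$, and $m_H(\kappa)=\infty$ for $\kappa>2$.*

Our main result is that for Tikhonov regularization the condition number always controls the count, whatever the size of the graph. Throughout, $j$ is the first positive zero of $J_1$.

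**Theorem 2:** *The number $m_T(\kappa)$ is finite for every $\kappa$, and*
$$\lim_{\kappa\to\infty}\frac{m_T(\kappa)}{\kappa^{1/4}}=\frac j2=1.9158\ldots$$

**Paths and grids.** The order $\kappa^{1/4}$ is already attained when the features are arranged on a line.

**Theorem 3:** *If $G$ is the unweighted path or cycle on $n$ vertices, then $m_T(G)=\Theta(\sqrt n)$ and $m_H(G)=\Theta(n)$. These are the largest possible orders among unweighted graphs of bounded degree.*

The Tikhonov count changes sharply in higher dimensions, although the condition number is still unbounded.

**Theorem 4:** *For each $d\ge2$ there is a constant $C_d$ such that every periodic grid $G=(\mathbb Z/\ell\mathbb Z)^d$, $\ell\ge3$, has $m_T(G)\le C_d$.*

**Prior Work.** The existence of a helpful positive ridge parameter goes back to Hoerl and Kennard [2]. On graphs, Chen and Liu [3] study the size of the best Tikhonov parameter, and Keriven [4] shows in random graph models that a finite amount of smoothing helps.

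It is known that tuning curves can have several valleys. Marron and Wand [5] found examples in density estimation. Chen, Min, Belkin and Karbasi [6] construct multiple descents as the number of features varies. Closest to our question, Stephenson, Frangella, Udell and Broderick [7] show that the leave-one-out loss of ridge regression need not be quasiconvex. They prove quasiconvexity when the spectrum is nearly flat and the noise is not too large. We study the expected error and make no assumption on the signal or the noise level. We know of no earlier bound on the number of its local minima in terms of $\kappa$, or of an earlier growth rate on paths.

Several of our tools come from elsewhere. Borwein, Erdélyi and Kós [8] count real zeros of polynomials with restricted coefficients by complex analysis, in the same spirit as Section 3. The test function in Lemma 3 adapts a construction used in sphere packing bounds [9, 10]. The passage from sampling inequalities to positive weights in Section 5 follows the idea of Mhaskar, Narcowich and Ward [11].

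Section 2 proves Theorem 1. Sections 3 and 4 give the upper and lower bounds in Theorem 2. Sections 5 and 6 prove Theorems 3 and 4, and Section 7 applies the results to ridge regression. Below, $C$ denotes an absolute constant that may change from line to line.

## 2. Error curves and the single-valley thresholds

Let $k(u)=1/(1+u)$ or $k(u)=e^{-u}$, according to the kernel.

**Definition 1:** A *spectral curve* is a finite sum
$$R(\alpha)=\sum_i\Big[b_i\big(1-k(\alpha\lambda_i)\big)^2+w_i\,k(\alpha\lambda_i)^2\Big], \tag{2.1}$$
where $\lambda_i>0$ and the weights $b_i,w_i\ge0$ are not all zero.

Expand $f$ in orthonormal eigenvectors $\psi_i$ of $L$. Up to the additive constant 1, the error curve is (2.1), summed over the nonzero eigenvalues, with $w_i=1$ and $b_i=\langle f,\psi_i\rangle^2/\epsilon^2$. Every choice of $b_i\ge0$ comes from some $f$.

We say that a function *alternates $N$ times* if it has the strict signs $-,+,-,\ldots$ at $N$ increasing points. If $R'$ alternates $N$ times, then $R$ has at least $\lfloor N/2\rfloor$ local minima.

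**Lemma 1.** *Any $n-1$ positive numbers are the nonzero eigenvalues of a connected weighted graph on $n$ vertices. If the derivative of a spectral curve alternates $N$ times, so does the derivative of an error curve on a graph with the same set of nonzero eigenvalues.*

**Proof.** The first statement is standard (compare [12]). Order the numbers as $\lambda_2\ge\dots\ge\lambda_n$ and put $\lambda_{n+1}=0$. Let $P_i$ be $1/i$ times the Laplacian of the complete graph on $\{1,\dots,i\}$. These are nested orthogonal projections of rank $i-1$, so $L=\sum_{i=2}^n(\lambda_i-\lambda_{i+1})P_i$ has the required spectrum.

For the second statement, give $\lambda_i$ multiplicity $\lfloor Mw_i\rfloor+1$ and total signal weight $Mb_i$. The derivative of the error curve, divided by $M$, converges pointwise to that of (2.1) as $M\to\infty$. ∎

Our main constructions first produce a critical point of high order and then split it.

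**Lemma 2.** *Let $h=\sum_i b_ip_i-q$, where all $b_i>0$ and the functions $p_i,q$ are real analytic near $1$. Suppose that $h$ vanishes to order at least $N$ at $1$, and that the vectors $(p_i(1),\dots,p_i^{(N-1)}(1))$ span $\mathbb R^N$. Then there are $\tilde b_i>0$ such that $\sum_i\tilde b_ip_i-q$ alternates $N$ times.*

**Proof.** Choose $N$ indices whose vectors are independent. For points $\beta_1<\dots<\beta_N$, consider the square system $\sum_ic_ip_i(\beta_\nu)=-h(\beta_\nu)$. Rewrite it using divided differences, which tend to Taylor coefficients as the points tend to 1. The system is therefore eventually nonsingular, and its solution tends to zero. Fix points for which all $b_i+c_i>0$. Now add $(-1)^\nu\eta$ to the right side, with $\eta>0$ small. ∎

For Tikhonov regularization put $x_i=1/(1+\alpha\lambda_i)$ and $s_i=1-x_i$. Since $\alpha\,\partial_\alpha x_i=-x_is_i$,
$$\tfrac12\alpha R'=A-D,\qquad A=\sum_ib_ix_is_i^2,\qquad D=\sum_iw_ix_i^2s_i .$$
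When $A$ and $D$ are nonzero, another differentiation gives
$$\alpha\,\partial_\alpha\log(A/D)=1+3\bar x_A-3\bar x_D. \tag{2.2}$$
Here $\bar x_A$ and $\bar x_D$ are the averages of the $x_i$ weighted by the terms of $A$ and of $D$. The ratio $A/D$ tends to $0$ as $\alpha\to0$ and to $\infty$ as $\alpha\to\infty$. If $f$ is constant, then $A=0$ and there is no critical point.

**Proof of Theorem 1:** (a) We use two classical facts [13, Part V]. A nonzero sum $\sum_i Q_i(t)e^{-\mu_it}$, with real polynomials $Q_i$ and distinct real $\mu_i$, has fewer than $\sum_i(1+\deg Q_i)$ real zeros. A Laplace transform has no more real zeros in its domain of convergence than the transformed function has sign changes.

For the heat kernel, $R'$ is a sum of at most $2(n-1)$ exponentials. For Tikhonov regularization, it is a combination of the functions $(\alpha+1/\lambda_i)^{-2}$ and $(\alpha+1/\lambda_i)^{-3}$. It is thus the Laplace transform of $t\sum_iQ_i(t)e^{-t/\lambda_i}$ with $\deg Q_i\le1$. In both cases $R'$ has at most $2n-3$ positive zeros, so $R$ has at most $n-1$ local minima.

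For equality take $\lambda_i=T^i$ and $b_i=1$, $1\le i\le n-1$, and let $k(u_0)=1/2$. As $T\to\infty$, the error tends to $n-1/2$ at the points $u_0T^{-i}$ and to $n$ at the points $u_0T^{-i\pm1/2}$.

(b) We have
$$\bar x_D-\bar x_A\le\frac1{1+\alpha\lambda_-}-\frac1{1+\alpha\lambda_+}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
For $\kappa>1$ the second inequality is strict except at $\alpha_0=(\lambda_-\lambda_+)^{-1/2}$. Hence, if $\kappa\le4$, (2.2) shows that $A/D$ is strictly increasing. There is then exactly one critical point for each nonconstant $f$.

If $\kappa>4$, put all the weight $w$ at $\lambda_-$ and all the weight $b$ at $\lambda_+$. Then (2.2) is negative at $\alpha_0$. Scale $b$ so that $A(\alpha_0)=D(\alpha_0)$. Now $R'$ alternates four times, and Lemma 1 applies.

(c) Here
$$\tfrac12R'(\alpha)=\sum_i\lambda_i\big[b_ie^{-\alpha\lambda_i}-(b_i+w_i)e^{-2\alpha\lambda_i}\big].$$
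On a graph with $\kappa\le2$, the function $e^{\alpha\lambda_+}R'(\alpha)$ is strictly increasing, so there is at most one minimum. One is attained on two vertices.

For $\kappa>2$, choose $2\le a_1<\dots<a_{2m}\le\min(\kappa,3)$ and put $c_i=e^{-T(4-a_i)^2/2}$. For odd $i$ take $\lambda_i=a_i$, $\lambda_ib_i=c_i$ and $w_i=0$. For even $i$ take $\lambda_i=a_i/2$, $\lambda_iw_i=c_i$ and $b_i=0$. At $\alpha=T(4-a_\nu)$, the $i$th term is a positive factor independent of $i$ times
$$(-1)^{i+1}e^{-T(a_i-a_\nu)^2/2}(1+o(1))\qquad(T\to\infty).$$
The term $i=\nu$ dominates, so $R'$ alternates $2m$ times. Lemma 1 completes the proof. ∎

**Remark.** For a fixed graph and a fixed nonconstant $f$, the Tikhonov curve has exactly one critical point once $\epsilon$ is small enough. Indeed, (2.2) is positive when $\alpha\lambda_+\le1/2$. For larger $\alpha$, the ratio $A/D$ is $\epsilon^{-2}$ times a fixed function bounded away from zero. So for this kernel the single-valley picture is correct in the small-noise limit considered in [1].

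## 3. The upper bound in Theorem 2

The Bessel zero enters through the following test function.

**Lemma 3.** *For every $\rho>j$ there is an entire function $r$, real on $\mathbb R$, such that $r(0)<0$, $r''\ge0$ on $[1,\infty)$, and*
$$|r(-z^2)|\le C_{p,\rho}(1+|z|)^{-p}e^{2\rho|\operatorname{Re}z|}\qquad\text{for all }p>0,\ z\in\mathbb C .$$

**Proof.** The lowest Dirichlet eigenvalue of the ball of radius $\rho$ in $\mathbb R^4$ is $j^2/\rho^2<1$, and its eigenfunction is radial. So there is a smooth real radial function $\chi$, compactly supported in this ball, with $\int|\nabla\chi|^2<\int\chi^2$. Its Fourier transform has the form $\phi(|\xi|)$, where $\phi$ is even, entire and real on $\mathbb R$. By the Paley–Wiener theorem, $|\phi(y)|\le C_{p,\rho}(1+|y|)^{-p}e^{\rho|\operatorname{Im}y|}$ for all $p$.

Define, integrating along horizontal rays,
$$\Phi_0(y)=(y^2-1)\phi(y)^2,\qquad \Phi_{\nu+1}(y)=\int_y^{y+\infty}2u\,\Phi_\nu(u)\,du\quad(\nu=0,1).$$
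Since $\Phi_{\nu+1}'=-2y\Phi_\nu$, each $\Phi_\nu$ is even and entire. Each is bounded by $C_{p,\rho}(1+|y|)^{-p}e^{2\rho|\operatorname{Im}y|}$. This follows from the integral when $\operatorname{Re}y\ge0$ and from evenness otherwise.

Define $r$ by $r(y^2)=\Phi_2(y)$. Then $r''(y^2)=\Phi_0(y)\ge0$ for $y\ge1$. Integration by parts gives
$$r(0)=2\int_0^\infty u^3(u^2-1)\phi(u)^2\,du .$$
By Plancherel's theorem this is a positive multiple of $\int|\nabla\chi|^2-\int\chi^2<0$. ∎

**Lemma 4.** *Consider all Tikhonov spectral curves with $\lambda_i\le1$ for every $i$.*

*(a) For each $H$, the number of critical points in $(0,H]$ is at most a constant $C(H)$.*

*(b) For each $\tau>j$ there is an $H$, depending only on $\tau$, such that the distinct critical points $\alpha_\nu\ge H$ satisfy $\sum_\nu\alpha_\nu^{-1/2}\le\tau$.*

**Proof.** We have $-\frac12R'=\sum_i(w_i\lambda_i-\alpha b_i\lambda_i^2)(1+\alpha\lambda_i)^{-3}$. In the terms containing $w_i$, substitute the identity
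$$\frac1{(1+\alpha\lambda)^3}=1-\alpha\left[\frac{\lambda}{(1+\alpha\lambda)^3}+2\int_0^\lambda\frac{dt}{(1+\alpha t)^3}\right].$$
This shows that $-R'$ is a positive multiple of a function
$$F(\alpha)=a-\alpha\int_{[0,1]}\frac{d\sigma(t)}{(1+\alpha t)^3},\qquad a\ge0,\quad\sigma\ge0,\quad a+\sigma[0,1]=1. \tag{3.1}$$
By weak compactness of measures, the functions (3.1) form a compact family under locally uniform convergence on $\mathbb C\setminus(-\infty,-1]$. None vanishes identically, since $F(0)-F'(0)=1$. Hurwitz's theorem now gives (a).

For (b), let $\operatorname{Re}z\ge1$ and $t\ge0$. Then
$$|1+tz^2|=|z|\,|z^{-1}+tz|\ge|z|\operatorname{Re}(z^{-1})\ge1/|z|. \tag{3.2}$$
Thus $F(z^2)/z^5$ is analytic and bounded by 1 in this half-plane. Dividing by the Blaschke factors of zeros $z_\nu=\sqrt{\alpha_\nu}>1$, we obtain
$$|F(z^2)|\le|z|^5\prod_\nu\left|\frac{z_\nu-z}{z_\nu+z-2}\right| .$$
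For fixed $z$, the logarithm of the $\nu$th factor is $-2(\operatorname{Re}z-1)/z_\nu+O(z_\nu^{-2})$ as $z_\nu\to\infty$.

Suppose (b) fails. Then there is a sequence of functions (3.1), each with a set of zeros satisfying $\sum_\nu1/z_\nu>\tau$, along which $\min_\nu z_\nu\to\infty$. A subsequential limit $F$ is again of the form (3.1), and
$$|F(z^2)|\le|z|^5e^{-2\tau(\operatorname{Re}z-1)}\qquad(\operatorname{Re}z>1). \tag{3.3}$$
This limit has $a>0$. Otherwise $|F(\alpha)|\ge\alpha/(1+\alpha)^3$ for $\alpha>0$, contrary to (3.3).

Take $r$ from Lemma 3 with $j<\rho<\tau$, and set
$$\mathcal I=\frac1{\pi i}\int_{\operatorname{Re}z=c}F(z^2)\,r(-z^2)\,\frac{dz}z\qquad(c>1).$$
The integral does not depend on $c$. By (3.3) it is $O(e^{-2(\tau-\rho)c})$, so $\mathcal I=0$.

We can also evaluate $\mathcal I$ from (3.1), with (3.2) justifying Fubini's theorem. The integrands $r(-z^2)/z$ and $z\,r(-z^2)/(1+tz^2)^3$ are odd, and all their poles lie on the imaginary axis. For each of them, $(\pi i)^{-1}\int_{\operatorname{Re}z=c}$ is therefore the sum of all residues. The first sum is $r(0)$. The second is $r''(1/t)/(2t^3)$ if $t>0$, and is zero if $t=0$. Hence
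$$\mathcal I=a\,r(0)-\int_{(0,1]}\frac{r''(1/t)}{2t^3}\,d\sigma(t)<0,$$
a contradiction. ∎

**Proof of the upper bound:** Replacing $\alpha$ by $1/\alpha$ and $\lambda_i$ by $1/\lambda_i$ exchanges $x_i$ and $s_i$. It thus maps spectral curves to spectral curves, with bias and variance exchanged. So Lemma 4 applies at both ends of the spectrum.

Fix $\tau>j$ and the corresponding $H$. At most $2C(H)$ critical points lie outside the range $H/\lambda_+\le\alpha\le1/(H\lambda_-)$. The $N$ critical points in this range satisfy
$$\sum_\nu(\alpha_\nu\lambda_+)^{-1/2}\le\tau,\qquad\sum_\nu(\alpha_\nu\lambda_-)^{1/2}\le\tau .$$
The Cauchy–Schwarz inequality gives $N\kappa^{-1/4}\le\tau$. There is a local maximum between any two local minima, so
$$m_T(\kappa)\le\tfrac12\tau\kappa^{1/4}+C(H)+1. \tag{3.4}$$
Since $\tau>j$ was arbitrary, the upper bound follows. ∎

## 4. A matching construction

Write $x=1/(1+\lambda)$ and $s=1-x$, so that $\lambda=s/x$. In these variables, which do not depend on $\alpha$,
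$$\tfrac12R'(\alpha)=\sum_i\frac{\alpha\,b_ix_is_i^2-w_ix_i^2s_i}{(x_i+\alpha s_i)^3}. \tag{4.1}$$
There is a continuous spectrum for which the analogous expression vanishes for every $\alpha>0$:
$$\int_0^1\frac{\alpha\,xs^3-x^3s}{(x+\alpha s)^3}\,dx=\frac12\left[\frac{x^2s^2}{(x+\alpha s)^2}\right]_{x=0}^{x=1}=0. \tag{4.2}$$
We discretize this identity. Recall that an $m$-point Gauss rule has positive weights and is exact in degree at most $2m-1$, and that the nodes of consecutive rules strictly interlace.

**Proof of the lower bound in Theorem 2:** Replace the measure $x^3s\,dx$ by its $m$-point Gauss rule. At these nodes set $b_i=0$ and let $w_ix_i^2s_i$ be the quadrature weight.

Replace $xs^3\,dx$ by the average of its $m$-point and $(m+1)$-point Gauss rules. At these $2m+1$ distinct nodes set $w_i=0$ and let $b_ix_is_i^2$ be the quadrature weight.

At $\alpha=1$, the $\nu$th derivatives of $(x+\alpha s)^{-3}$ and $\alpha(x+\alpha s)^{-3}$ are polynomials in $s$ of degree exactly $\nu$. By (4.2), the function (4.1) therefore vanishes to order at least $2m$ at $\alpha=1$. The spanning condition of Lemma 2 holds by Vandermonde's determinant. After changing the positive $b_i$ and applying Lemma 1, we obtain a graph and an error curve with at least $m$ local minima.

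The condition number of this graph is at most $1/(\min_ix_i\cdot\min_is_i)$. The nodes are zeros of Jacobi polynomials. For the weight $x^a(1-x)^b$, the smallest node of the $m$-point rule is asymptotic to $j_a^2/(4m^2)$, where $j_a$ is the first positive zero of $J_a$ [14, Theorem 8.1.2]. The corresponding statement holds at $x=1$. Our exponents are 1 and 3, and $j_3>j_1=j$. Hence
$$\kappa\le(1+o(1))(2m/j)^4\qquad(m\to\infty).$$
Together with (3.4), this proves Theorem 2. ∎

## 5. Paths and cycles

On a given graph the eigenvalues and the weights $w_i=1$ are fixed, and only the signal can be chosen.

**Proof of Theorem 3:** A connected unweighted graph with maximum degree $\Delta$ has $\lambda_+\le2\Delta$. It also has $\lambda_-\ge n^{-2}$, since a unit vector of mean zero varies by at least $n^{-1/2}$ along some path with fewer than $n$ edges. Thus (3.4) gives $m_T(G)\le C\Delta^{1/4}\sqrt n$, and Theorem 1 gives $m_H(G)<n$. It remains to prove the lower bounds for large $n$.

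The nonzero eigenvalues are $4\sin^2(\pi i/2n)$ on the path and $4\sin^2(\pi i/n)$ on the cycle, $1\le i<n$. Put $\alpha=n\beta$ and $y_i=\sqrt{n\lambda_i}$, and let the measure $\mu$ assign mass $\pi/\sqrt n$ to each $y_i$. In both cases, uniformly in $y\ge0$,
$$\mu[0,y]=2\sqrt n\,\arcsin\min\!\Big(1,\frac y{2\sqrt n}\Big)+O(n^{-1/2}). \tag{5.1}$$
We have $\frac12\partial_\beta R=\sum_i[b_ip_\beta(y_i)-q_\beta(y_i)]$, where
$$p_\beta(y)=\tfrac12\partial_\beta\big(1-k(\beta y^2)\big)^2,\qquad q_\beta(y)=-\tfrac12\partial_\beta\,k(\beta y^2)^2 .$$

Fix a small $\delta>0$. Let $N=\lfloor\delta\sqrt n\rfloor$ for Tikhonov regularization and $N=\lfloor\delta^2n\rfloor$ for the heat kernel. Let $\Lambda$ be a nonzero linear combination of the derivatives in $\beta$ of orders $0,\dots,N-1$ at $\beta=1$. Put $p=\Lambda p_\beta$ and $q=\Lambda q_\beta$, and let $\|\cdot\|_1$ be the norm of $L^1(0,\infty)$.

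We show below that $p\ne0$ and that, for a constant $b_*>0$ depending only on the kernel,
$$\int_0^\infty q\,dy=b_*\int_0^\infty p\,dy,\qquad\left|\int h\,d\mu-\int_0^\infty h\,dy\right|\le C\delta\|p\|_1\quad\text{for }h\in\{p,|p|,q\}. \tag{5.2}$$

Assume this for the moment. For small $\delta$ it gives $\int|p|\,d\mu\ge\frac12\|p\|_1>0$, and then
$$\Big|\sum_i(q-b_*p)(y_i)\Big|\le\frac{b_*}2\sum_i|p(y_i)| .$$
In particular the linear map $\Lambda\mapsto(p(y_i))_i$ is injective, which is the spanning condition of Lemma 2. By the Hahn–Banach theorem there are numbers $|c_i|\le b_*/2$ such that
$$\sum_i(q-b_*p)(y_i)=\sum_ic_ip(y_i)\qquad\text{for every }\Lambda .$$
With $b_i=b_*+c_i>0$, the derivative $\partial_\beta R$ vanishes to order at least $N$ at $\beta=1$. Lemma 2 then gives a signal on the same graph with at least $\lfloor N/2\rfloor$ local minima.

*Proof of (5.2) for Tikhonov regularization.* Put $y=\tan\theta$, $x=\cos^2\theta$ and $s=1-x$, so that $d\theta=x\,dy$. Then
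$$p_\beta=x\cdot\frac{\beta s^2}{(x+\beta s)^3},\qquad q_\beta=x\cdot\frac{xs}{(x+\beta s)^3}.$$
Hence $p=xP(x)$ and $q=xQ(x)$, where $P\neq0$ and $Q$ are polynomials of degree at most $N+1$ that vanish at $x=1$. They satisfy
$$P(x)+Q(x)=\frac{2s}{x^2}\int_0^x\frac{tP(t)}{(1-t)^2}\,dt, \tag{5.3}$$
because before $\Lambda$ is applied both sides equal $s/(x+\beta s)^2$.

Integrate (5.3) over $0\le\theta\le\pi/2$, using $|d\theta|=dx/(2\sqrt{xs})$ and
$$\int_t^1s^{1/2}x^{-5/2}\,dx=\tfrac23\big((1-t)/t\big)^{3/2}.$$
Fubini's theorem gives $\int|P+Q|\,d\theta\le\frac43\int|P|\,d\theta$ and $\int(P+Q)\,d\theta=\frac43\int P\,d\theta$. Thus $b_*=1/3$ and $\|q\|_1\le\frac73\|p\|_1$.

As functions of $\theta$, both $P$ and $Q$ are even, $\pi$-periodic trigonometric polynomials of degree at most $2N+2$. Bernstein's inequality in $L^1$ shows that $P$, $|P|$ and $Q$ have total variation at most $CN\|p\|_1$ on $[0,\pi/2]$. They vanish at $\theta=0$, so their suprema obey the same bound.

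By (5.1), the function $e(y)=\mu[0,y]-y$ satisfies $|e(y)|\le C(n^{-1/2}+\min(y^3/n,y))$. Consequently, uniformly in $Y$,
$$\int_{[0,Y]}\frac{d\mu}{1+y^2}-\arctan Y=\frac{e(Y)}{1+Y^2}+\int_0^Y\frac{2y\,e(y)}{(1+y^2)^2}\,dy=O(n^{-1/2}).$$
So the distribution functions of $x\,d\mu$ and $d\theta$ differ by $O(n^{-1/2})$. Integration by parts bounds the errors in (5.2) by $CNn^{-1/2}\|p\|_1\le C\delta\|p\|_1$.

*Proof of (5.2) for the heat kernel.* Let $F(y)=\Lambda(y^2e^{-\beta y^2})=\Pi(y)e^{-y^2}$. Here $\Pi$ is a nonzero even polynomial of degree at most $2N$. We have $q(y)=\frac12F(\sqrt2y)$ and $p=F-q$. Therefore $b_*=1/(2^{3/2}-1)$ and $\|F\|_1\le2\|p\|_1$.

The $L^1$ Markov–Bernstein inequality for the Gaussian weight [15] states that
$$\|(\Pi e^{-y^2})'\|_{L^1(\mathbb R)}\le C\sqrt N\,\|\Pi e^{-y^2}\|_{L^1(\mathbb R)}\qquad(\deg\Pi\le2N,\ N\ge1).$$
So the total variations and suprema of $F$, $p$, $|p|$ and $q$ are at most $C\sqrt N\|p\|_1$.

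Put $Y=5\delta\sqrt n$. On $[0,Y]$, (5.1) shows that the distribution function of $\mu$ is within $O(n^{-1/2})$ of that of a measure with density $1+O(\delta^2)$. This interval therefore contributes at most $C(\sqrt{N/n}+\delta^2)\|p\|_1\le C\delta\|p\|_1$ to each error in (5.2).

On $[-\sqrt{2N},\sqrt{2N}]$ we have $|\Pi|\le e^{2N}\|F\|_\infty$. For $y\ge Y\ge3\sqrt{2N}$, Chebyshev's bound on the growth of polynomials gives
$$|F(y)|\le\big(2ey/\sqrt{2N}\big)^{2N}e^{-y^2}\|F\|_\infty\le e^{-y^2/2}\|F\|_\infty .$$
The total mass of $\mu$ is at most $\pi\sqrt n$. The range $y>Y$ thus contributes at most $Cne^{-Y^2/2}\|p\|_1$, which is below $\delta\|p\|_1$ for large $n$. ∎

## 6. Periodic grids in higher dimensions

**Proof of Theorem 4:** We may assume $f$ is nonconstant. Here $\lambda_+\le4d$ and $\lambda_-\ge16/\ell^2$. For any fixed $H$, Lemma 4(a), applied at both ends, bounds the number of critical points outside the range $H\le\alpha\le\ell^2/H$ in terms of $d$ and $H$. It suffices to show that $A/D$ is strictly increasing in this range, for some $H=H(d)$.

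With $x=1/(1+u)$, put
$$\Gamma(u)=x^2(1-x)(1-3x)=x^2-4x^3+3x^4=\frac{u(u-2)}{(1+u)^4}.$$
Then $1-3\bar x_D=\operatorname{tr}\Gamma(\alpha L)/D$. By (2.2), we need only prove that $\operatorname{tr}\Gamma(\alpha L)\ge0$.

The function $\Gamma$ is the Laplace transform of $h(u)=(u-2u^2+u^3/2)e^{-u}$. The heat kernel of the grid is the periodization of the heat kernel $p_t(v)=\prod_{i=1}^de^{-2t}I_{|v_i|}(2t)$ of $\mathbb Z^d$, where $I_\nu$ is the modified Bessel function. Therefore
$$\operatorname{tr}\Gamma(\alpha L)=\ell^d\sum_{v\in\ell\mathbb Z^d}\gamma(v),\qquad\gamma(v)=\int_0^\infty h(u)\,p_{\alpha u}(v)\,du .$$
We show that every term is positive.

*The terms $v\ne0$.* The function $h$ is negative only between $u_-=2-\sqrt2$ and $u_+=2+\sqrt2$. Since $\int_0^\infty uh\,du=2$ and $\int_0^{u_-}uh\,du<1$, we can fix $U>u_+$ with $\int_{u_-}^Uuh\,du>0$.

Amos [16] proved that
$$\frac{I_{\nu+1}(z)}{I_\nu(z)}\ge\frac z{\nu+1+\sqrt{z^2+(\nu+1)^2}}\qquad(\nu\ge0,\ z>0).$$
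With $zI_\nu'=\nu I_\nu+zI_{\nu+1}$, this gives $zI_\nu'/I_\nu\ge\sqrt{z^2+\nu^2}-1$. Some coordinate of $v$ has absolute value at least $\ell$, so
$$t\,\partial_t\log p_t(v)\ge\sqrt{4t^2+\ell^2}-2t-d .$$
Our range of $\alpha$ is empty unless $\ell\ge H$. For large $H$, the right side is therefore at least 1 whenever $t\le U\ell^2/H$. Thus $p_{\alpha u}(v)/u$ is nondecreasing on $(0,U]$, and
$$\gamma(v)\ge\frac{p_{\alpha u_+}(v)}{u_+}\int_{u_-}^Uuh(u)\,du>0 .$$

*The term $v=0$.* This is the mean of $\Gamma(\alpha\lambda)$, where $\lambda=\sum_i4\sin^2(\xi_i/2)$ and $\xi$ is uniform on $[-\pi,\pi]^d$. For $0<t<4$,
$$P(\lambda\le t)=(2\pi)^{-d}\int_{|y|^2\le t}\prod_i(1-y_i^2/4)^{-1/2}\,dy=t^{d/2}\sum_{\nu\ge0}c_\nu t^\nu,$$
with all $c_\nu>0$. As $d\ge2$, the density $\varrho$ of $\lambda$ is increasing on $(0,4)$.

The function $\Gamma$ has integral zero on $(0,\infty)$ and changes sign only at 2. Hence, for $\alpha>1/2$,
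$$\gamma(0)\ge\int_0^4\Gamma(\alpha t)\big(\varrho(t)-\varrho(2/\alpha)\big)\,dt-\varrho(2/\alpha)\int_4^\infty\Gamma(\alpha t)\,dt .$$
The first integrand is nonnegative. Also $\alpha^2\Gamma(\alpha t)$ is at most $t^{-2}$ and tends to $t^{-2}$ as $\alpha\to\infty$. Fatou's lemma gives
$$\liminf_{\alpha\to\infty}\alpha^2\gamma(0)\ge\int_0^4\frac{\varrho(t)-\varrho(0)}{t^2}\,dt-\frac{\varrho(0)}4 .$$
For $d=2$ the integral is infinite. For $d\ge3$ it is positive and $\varrho(0)=0$. So $\gamma(0)>0$ for $\alpha\ge H$, once $H$ is large. ∎

## 7. Application: tuning ridge regression

Consider the linear model with a fixed design $X$ of full column rank, coefficient vector $\theta$ and noise variance $\sigma^2$. Let $d_i$ be the eigenvalues of $X^TX$, and let $\theta_i$ be the coordinates of $\theta$ in its eigenbasis. The ridge estimator with penalty $\alpha$ has mean squared error
$$\sum_i\frac{\alpha^2\theta_i^2+\sigma^2d_i}{(d_i+\alpha)^2}.$$
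This is the Tikhonov spectral curve with $\lambda_i=1/d_i$, $b_i=\theta_i^2$ and $w_i=\sigma^2/d_i$. For the in-sample prediction error, the $i$th term is multiplied by $d_i$.

The proofs of the upper bounds in Theorems 1(b) and 2 apply to all such curves. The lower bounds transfer by repeating eigenvalues, as in Lemma 1. Let $\operatorname{cond}(X)=\sqrt\kappa$ be the ratio of the extreme singular values of $X$. Then both risks have at most one local minimum when $\operatorname{cond}(X)\le2$, and the constant 2 is best possible. As $\operatorname{cond}(X)$ grows, the largest possible number of local minima is $(j/2+o(1))\sqrt{\operatorname{cond}(X)}$.

**Remark.** Our results count all local minima, and the constructions in Sections 4 and 5 give no lower bound on their depth. Some shallowness is unavoidable. Write $R=B+V$, with the squared bias $B$ increasing and the variance $V$ decreasing. Suppose that between consecutive minima $\alpha<\alpha'$ the curve reaches $(1+\delta)\max(R(\alpha),R(\alpha'))$. This height is at most $B(\alpha')+V(\alpha)$, so
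$$\delta\le\frac{B(\alpha')}{R(\alpha')}-\frac{B(\alpha)}{R(\alpha)}.$$
The relative heights $\delta$ of all the barriers therefore sum to at most 1.
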